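\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title[A cascade model with remote interaction]{Null controllability of a
cascade population model with remote interaction: the Zygmund threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a cascade of two age-structured populations with different,
possibly degenerate, dispersion coefficients and one control. The
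populations interact at a rate $m(a)>0$, depending on age, on an interval
that does not meet the control region. If $m$ is Lipschitz, or only in the
Zygmund class, we construct bounded vital rates for which extinction is
impossible in any time, even approximately. In contrast, let $m$ be a
Weierstrass series $2+\sum\e_j\cos(2^ja)$ with $\sum|\e_j|\le1$ and
$2^j|\e_j|\to\infty$, however slowly. Then, for all bounded vital rates,
both populations above any given positive age can be driven to zero in any
time. The proof rests on a Carleman estimate at the edge of the interaction
region.
\end{abstract}

\maketitle

\section{Introduction}
This paper is about the population system
\begin{equation}\label{sys}
\begin{aligned}
&y_t+y_a-(k_1(x)y_x)_x+\mu_1y=\vartheta\one_\omega &&\text{in }Q,\\
&p_t+p_a-(k_2(x)p_x)_x+\mu_2p+\mu_3y=0 &&\text{in }Q,\\
&y(t,0,x)=\int_0^A\beta_1y\,da,\qquad p(t,0,x)=\int_0^A\beta_2p\,da
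   &&\text{in }(0,T)\times(0,1),\\
&y(0,a,x)=y_0(a,x),\qquad p(0,a,x)=p_0(a,x) &&\text{in }Q_A,
\end{aligned}
\end{equation}
with $Q_A=(0,A)\times(0,1)$, $Q=(0,T)\times Q_A$, and the homogeneous
boundary conditions specified in Section~\ref{s:wp}. The unknowns are the
densities of two populations at time $t$, age $a$ and gene type $x$. The
mortalities $\mu_1,\mu_2$ and the fertilities $\beta_1,\beta_2$, which we
call the \emph{vital rates}, are bounded nonnegative functions of $(t,a,x)$.
The dispersion coefficients $k_1,k_2$ may vanish at $x=0$. The control
$\vartheta$ acts on the first population and reaches the second only through
the interaction rate $\mu_3$. Given $\delta\in(0,A)$, the system is
\emph{null controllable} if for all $y_0,p_0\in L^2(Q_A)$ some
$\vartheta\in L^2(Q)$ gives
\begin{equation}\label{goal}
y(T,a,x)=p(T,a,x)=0\quad\text{a.e. in }(\delta,A)\times(0,1).
\end{equation}
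It is \emph{approximately controllable} if, from every initial state, the
reachable states are dense in $L^2((\delta,A)\times(0,1))^2$.

Ainseba, Echarroudi and Maniar \cite[Proposition~3.1 and Theorem~3.2]{AEM}
obtained \eqref{goal} for $T<\delta$ and small $\delta$. Their argument uses
the overlap condition
\begin{equation}\label{overlap}
\mu_3\ge\text{const}>0\quad\text{on }[0,T]\times[0,A]\times\omega_1
\quad\text{for some open }\omega_1\Subset\omega .
\end{equation}
Conditions of this type underlie the Carleman approach to parabolic cascades
\cite{GT,AAHM}; see \cite{BF} for later work on the age-structured system.
The merit of that approach is that it accepts arbitrary bounded zero order
coefficients.

When the interaction takes place away from $\omega$, the results we know of
concern parabolic systems with coefficients independent of time. They rely
on eigenfunction expansions or on the wave equation. Positive results were
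found by Kavian and de Teresa \cite{KdT}, Rosier and de Teresa \cite{RdT},
and Alabau-Boussouira and L\'eautaud \cite{AL}. Boyer and Olive \cite{BO}
showed that approximate controllability can fail, and Ammar Khodja,
Benabdallah, Gonz\'alez-Burgos and de Teresa \cite{ABGT} that a minimal
control time can appear. A recent spectral study of heat cascades is
\cite{LPT}. These methods do not cover mortalities that are merely bounded
functions of $(t,a,x)$. To our knowledge, no interaction vanishing near
$\omega$ has been shown to give null controllability for all such
mortalities, even without age structure and with $k_1=k_2=1$.

We ask how far \eqref{overlap} can be relaxed while all bounded vital rates
are kept. Let $O$ and $\omega$ be nonempty open intervals with disjoint
closures contained in $(0,1)$. Let $k_1,k_2$ satisfy \eqref{hk} below, which
includes the hypothesis of \cite{AEM}, and let
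\[
\mu_3=m(a)\one_O(x),\qquad m>0 .
\]
The answer depends on the regularity of $m$, and it is roughness that helps.
Recall that a continuous function on $\R$ is in the \emph{Zygmund class}
\cite{Z} if
\begin{equation}\label{zyg}
|m(a+r)-2m(a)+m(a-r)|\le Cr\qquad(a\in\R,\ r>0).
\end{equation}
This class contains the Lipschitz functions. We prove two results.
\begin{itemize}
\item If $m=2+\sum_{j\ge1}\e_j\cos(2^ja)$ with $\sum|\e_j|\le1$ and
$2^j|\e_j|\to\infty$, then \eqref{sys} is null controllable for all vital
rates, all $T>0$ and all $\delta\in(0,A)$. If $2^j|\e_j|$ is only unbounded,
the same holds for approximate controllability (Theorem~\ref{t:pos}).
\item If $m$ is any positive function in the Zygmund class, there are vital
rates, independent of time, for which \eqref{sys} is neither null nor
approximately controllable, whatever $T$ and $\delta$
(Theorem~\ref{t:neg}).
\end{itemize}
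For instance, the functions
\[
m_\theta(a)=2+\frac12\sum_{j\ge1}j^\theta\,2^{-j}\cos(2^ja),\qquad\theta\le1,
\]
take values in $[1,3]$ and are H\"older continuous of every order less than
one. They give null controllability for all vital rates if and only if
$\theta>0$.

The mechanism is the following. In the adjoint system, an oscillation of $m$
with frequency $s^2$ and amplitude $\e$ emits a signal towards $\omega$ from
a layer of width $1/s$ at the edge of $O$. Within that layer, bounded
mortalities produce relative changes of order $s^{-2}$. They cannot cancel
the signal if $\e\gg s^{-2}$. On its way to $\omega$ the signal is damped
only by $e^{-Cs}$, a loss that an iteration of Lebeau--Robbiano type
\cite{LR,Mi} can afford.

Section~\ref{s:carl} fixes the setting and proves the Carleman estimates,
which lead to an estimate for an intermediate system with one observed
component. Section~\ref{s:obs} contains the observability inequality and the
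two main theorems. Three elementary lemmas are proved in the appendix.

\section{Well-posedness and Carleman estimates}\label{s:carl}
\subsection{Hypotheses and well-posedness}\label{s:wp}
Throughout, $O$ and $\omega$ are as in the introduction, and each of
$k=k_1,k_2$ satisfies
\begin{equation}\label{hk}
k\in C([0,1])\cap C^1((0,1]),\qquad k>0\ \text{ and }\ xk'\le\gamma k
\ \text{ on }(0,1],\quad\text{for some }\gamma\in[0,2).
\end{equation}
No relation between $k_1$ and $k_2$ is assumed. Since $k(x)\ge k(1)x^\gamma$,
the function $x/k$ is integrable and $x^2/k$ is bounded.

Let $H^1_k$ be the closure of $C_c^\infty(0,1)$ for the norm
$(\int|w|^2+k|w_x|^2)^{1/2}$. The operator
\[
\CC w=(kw_x)_x,\qquad D(\CC)=\{w\in H^1_k:\ (kw_x)_x\in L^2(0,1)\},
\]
is self-adjoint and nonpositive. We write $\CC_i$ when $k=k_i$. This fixes
the boundary conditions in \eqref{sys}. For $\gamma<1$ they are the
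Dirichlet conditions of \cite{AEM}. For a power $k=x^\gamma$ with
$1\le\gamma<2$ they are $(kw_x)(0)=w(1)=0$.

Solutions of \eqref{sys} are understood in the usual sense
(see \cite{We} and \cite[Theorem~2.1]{AEM}). Along almost every line
$a-t=\text{const}$, the pair $(y,p)$ is the weak solution of a parabolic
system, and the birth rates solve a linear Volterra equation with bounded
kernel. This gives a unique solution in $C([0,T];L^2(Q_A)^2)$, with norm at
most $C(\|(y_0,p_0)\|+\|\vartheta\|)$.

\subsection{Carleman inequalities}
Let $x_0$ be the endpoint of $O$ that faces $\omega$, and put $z=x-x_0$. Fix
$d>0$ such that $3d$ is less than the distance between any two of the six
endpoints of $(0,1)$, $O$ and $\omega$. Let $J=[x_0-d,x_0+d]$.

In this section functions are defined for $(t,x)\in\R\times(0,1)$. We write
$\|w\|$ for the norm in $L^2(\R\times(0,1))$, $\|w\|_I$ for the norm in
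$L^2(\R\times I)$, and $|w|_t$ for the norm in $L^2(\R)$ at a fixed $x$. Set
\[
h(t)=\max(-1,\min(t,1)),\qquad L=\partial_t+\lambda h(t)-\CC,\qquad
X=H^1(\R;L^2(0,1))\cap L^2(\R;D(\CC)),
\]
with an index $i$ when $k=k_i$. The term $\lambda h$ will come from a
Gaussian localization in time. We consider the intermediate system
\begin{equation}\label{int}
(L_1+q_1)U+q_3V=F_1,\qquad (L_2+q_2)V=F_2 .
\end{equation}
Its coefficients are real and satisfy, for some $M\ge1$ and arbitrary phases
$\theta_n$,
\begin{equation}\label{hq}
\begin{gathered}
q_3(t,x)=\one_O(x)\Big(q_0(t,x)+\sum_{n\ge1}\e_n\cos(2^nt+\theta_n)\Big),\\
|q_0|,\ |\partial_tq_0|,\ |q_1|,\ |q_2|,\ \sum_n|\e_n|\ \le\ M .
\end{gathered}
\end{equation}
Unless stated otherwise, the constants $c,C>0$ depend only on
$k_1,k_2,O,\omega$ and $M$. The aim of the section is the following
estimate, in which only $U$ is observed.

\begin{theorem}\label{t:int}
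There are $\Gamma,C\ge1$, depending only on $k_1,k_2,O,\omega,M$, with the
following property. Suppose that $2^j|\e_j|\ge\Gamma$, and put $s=2^{j/2}$,
$\lambda=s^{3/2}$. Then every real solution $(U,V)\in X_1\times X_2$ of
\eqref{int} satisfies
\[
\|U\|+\|V\|\le e^{Cs}\big(\|U\|_\omega+\|F_1\|+\|F_2\|\big).
\]
\end{theorem}

Two preliminary results are needed. The first is a scalar Carleman estimate
that gains the full factor $s^2$ within distance $1/s$ of $x_0$. Near $x=0$
the weight is the standard one, a multiple of $\int x/k$, as in
\cite{ACF,AEM}. We add convexity near $x_0$. The idea of placing extra
convexity where it is needed is familiar from \cite{KT}.

Fix a smooth nondecreasing function $Y$, equal to $z$ on $J$ and locally
constant for $|z|\ge2d$. For $K\ge1$ and $\nu,s>0$ put
\[
\eta=\arctan(\nu sY),\qquad R=1+\max_{[d,1]}|k'/k|,\qquad
\Theta=\frac{s^2}{1+s|z|}.
\]
The weights are $\varphi(x)=\int_{x_0}^x b/k$, where
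\begin{equation}\label{weights}
b=s\,x\,e^{K\eta}\ \text{ on }[0,1]\quad(\text{left weight}),\qquad
b=-s\,e^{-Rx}e^{-K\eta}\ \text{ on }[d,1]\quad(\text{right weight}).
\end{equation}
The left weight is used for functions that vanish for $x\ge1-d$, and the
right weight for functions that vanish for $x\le d$. In both cases
$|\varphi|\le C_Ks|z|$.

\begin{proposition}\label{p:carl}
Let $K\ge1$ and let $\nu>0$ be small enough in terms of $K$. There are
$C,s_0$, depending also on $K$ and $\nu$, such that
\begin{equation}\label{carl}
\|\Theta e^{\varphi}w\|\le C\,\|e^{\varphi}(L+q)w\|
\end{equation}
for $s\ge s_0$, $0\le\lambda\le s^{7/4}$, $|q|\le M$, either weight, and
every complex-valued $w\in X$ with the corresponding support.
\end{proposition}

\begin{proof}
Since $\Theta\ge s/2$, we may take $q=0$. The functions $\varphi$,
$\sqrt k\,\varphi'$ and $(k\varphi')'$ are bounded, so $f=e^\varphi w\in X$.
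We have $e^\varphi Lw=\mathcal Sf+\mathcal Af$, where
\[
\mathcal Sf=\lambda hf-\CC f-\frac{b^2}{k}f,\qquad
\mathcal Af=f_t+2bf_x+b'f .
\]
Put $g=2b'-bk'/k$, so that $b(b^2/k)'=gb^2/k$. Integration by parts gives
\begin{equation}\label{comm}
\begin{split}
\re\langle\mathcal Sf,\mathcal Af\rangle
={}&\iint g\Big(k|f_x|^2+\frac{b^2}{k}|f|^2\Big)
+\iint kb''\re(f\bar f_x)\\
&-\frac\lambda2\iint h'|f|^2-b(1)k(1)\,|f_x(\cdot,1)|_t^2 .
\end{split}
\end{equation}
There is no contribution from $x=0$. Indeed, the boundary terms there are
bounded by a multiple of $x(|f|_t^2+k|f_x|_t^2)$, and this tends to zero
along a sequence because the bracket is integrable. The first integral in
\eqref{comm} passes to the limit because $g>0$, as we check next. The last
term in \eqref{comm} is zero for the left weight and nonnegative for the
right one.

For the left and right weights respectively,
\[
g=se^{K\eta}\Big(2-\frac{xk'}k\Big)+2K|b|\eta',\qquad
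g=se^{-Rx-K\eta}\Big(2R+\frac{k'}k\Big)+2K|b|\eta' .
\]
Hence
\begin{equation}\label{g}
g\ge c_Ks+2K|b|\eta',\qquad |b|\ge c_Ksx,
\end{equation}
with $c_K>0$ independent of $\nu$. On $J$ we have $0\le\eta'\le\nu s$ and
$|\eta''|\le\nu s\eta'$. Outside $J$, both $\eta'$ and $\eta''$ are
$O(1/s)$. Therefore, on $[d,1]$,
\[
|b''|\le(K^2+K)\,\nu s\,|b|\eta'+Cs(1+\eta').
\]
By \eqref{g}, $k|b''|\le g|b|$ on $[d,1]$ if $\nu$ is small and then $s$ is
large. On $[0,d]$ the left weight has $b''=0$. So the second integral in
\eqref{comm} is at most half of the first in absolute value, and
\[
\iint g\Big(k|f_x|^2+\frac{b^2}{k}|f|^2\Big)
\le\|e^\varphi Lw\|^2+\lambda\|f\|^2 .
\]
By \eqref{g} and the identity $\|f\|^2=-2\re\iint xf\bar f_x$, the left side
is at least $cs^2\|f\|^2$. This absorbs $\lambda\|f\|^2$, and it controls
$\Theta f$ outside $J$, where $\Theta\le s/d$. On $J$ we have
$gb^2/k\ge cs^3\eta'\ge c\,\Theta^2$. This proves \eqref{carl}.
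\end{proof}

The second result says that $V$ is controlled by a single moment taken at
the edge of $O$. Let $\kappa\in(0,1)$ be a small parameter and put
\[
\lambda=s^{3/2},\qquad\sigma=\kappa s,\qquad
\|w\|_*=\|e^{-C_1\sigma|z|}w\|,\qquad
\rho=16\,C_1^2\|k_2\|_\infty\,\sigma^2 .
\]
The constant $C_1$ is fixed in Step~1 below. \emph{From now on $c$ and $C$
are independent of $\kappa$ and $s$, and $s$ is large in terms of $\kappa$.}

Fix an even function $\varpi\in C_c^\infty(-1,1)$ with $0\le\varpi\le1$ and
$\varpi=1$ on $[-\frac12,\frac12]$. Let $\Pi$ be the Fourier multiplier in
time with symbol $\varpi(\xi/\rho)$, and write
\[
V^\flat=\Pi V,\qquad V^\sharp=V-V^\flat .
\]
The operator $\Pi$ is the convolution with a real Schwartz kernel at scale
$1/\rho$. Thus it preserves real functions, and for Lipschitz $q(t)$,
\begin{equation}\label{Pi}
|\Pi w|_t\le|w|_t,\qquad|\partial_t\Pi w|_t\le\rho\,|\Pi w|_t,\qquad
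|[q,\Pi]w|_t\le C\rho^{-1}\|q'\|_\infty|w|_t .
\end{equation}
Finally, fix $\zeta\in C_c^\infty(\operatorname{int}J)$ equal to $1$ near
$x_0$, and set
\[
\Phi(x)=\zeta(x)e^{\alpha sz},\qquad
\alpha=\pm\,\frac{e^{i\pi/4}}{\sqrt{k_1(x_0)}},
\]
with the sign for which $e^{\alpha sz}$ decays as $x$ moves into $O$. Note
that $k_1(x_0)\alpha^2=i$. Testing a source against an exponential
concentrated at the edge of its support is a device from scattering theory;
compare \cite{BPS}.

\begin{lemma}\label{l:V}
Let $\kappa$ be small enough. Every real $V\in X_2$ with $(L_2+q_2)V=F_2$
satisfies
\begin{align}
\|V^\sharp\|_*&\le C\sigma^{-2}\big(\|V\|_*+\|F_2\|\big),\label{high}\\
\kappa^{3/2}\|V\|_*&\le Cs^{1/2}\Big|\int_OV^\flat\Phi\,dx\Big|_t+C\|F_2\|.
\label{moment}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Let $I=\{|z|\le2/\sigma\}$. Let $\chi$ be a
fixed smooth function of $\sigma z$, equal to $1$ for $\sigma z\le-1$ and to
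$0$ for $\sigma z\ge1$. Apply Proposition~\ref{p:carl} with $k=k_2$, $K=1$
and $\sigma$ in place of $s$. We use the left weight for $\chi V$ and the
right weight for $(1-\chi)V$. On the respective supports, $e^\varphi\le C$
and $\Theta e^\varphi\ge\sigma^2e^{-C_1\sigma|z|}$ for a suitable $C_1$. By
Caccioppoli's inequality (Lemma~\ref{l:cac}),
$\|[\CC_2,\chi]V\|\le C\sigma^2\|V\|_I+C\|F_2\|$. Adding the two estimates
gives
\begin{equation}\label{loc}
\|V\|_*\le C\|V\|_I+C\|F_2\| .
\end{equation}

\emph{Step 2: high frequencies.} We have
\[
(\partial_t-\CC_2)V^\sharp
=-\lambda hV^\sharp-\lambda[h,\Pi]V+(1-\Pi)(F_2-q_2V).
\]
Lemma~\ref{l:ell} and \eqref{Pi} give
$\rho\|V^\sharp\|_*\le C(\lambda\|V^\sharp\|_*+\|V\|_*+\|F_2\|)$. Since
$\lambda/\rho\to0$ as $s\to\infty$, \eqref{high} follows.

\emph{Step 3: Cauchy data.} Put
\[
V_0=V^\flat(\cdot,x_0),\qquad V_1=V^\flat_x(\cdot,x_0),\qquad
D=|V_0|_t+s^{-1}|V_1|_t .
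\]
Applying $\Pi$ to the equation, we get for a.e.\ $x$
\begin{equation}\label{ode}
|\CC_2V^\flat|_t\le\rho|V^\flat|_t+C\lambda|V|_t+|F_2|_t .
\end{equation}
So $Z=(V^\flat,\sigma^{-1}k_2V^\flat_x)$ satisfies
$|Z_x|_t\le C\sigma|Z|_t+C\sigma^{-1}(\lambda|V|_t+|F_2|_t)$ on $I$. By
Gronwall's lemma on this interval of length $4/\sigma$,
\[
\|V^\flat\|_I\le C\sigma^{-1/2}\big(|V_0|_t+\sigma^{-1}|V_1|_t\big)
+C\sigma^{-2}\big(\lambda\|V\|_*+\|F_2\|\big).
\]
Insert this and \eqref{high} into \eqref{loc}. As $\lambda/\sigma^2\to0$, we
obtain
\begin{equation}\label{cauchy}
\kappa^{3/2}\|V\|_*\le Cs^{-1/2}D+C\|F_2\| .
\end{equation}

\emph{Step 4: the moment.} On $J$,
\[
V^\flat=V_0+V_1\int_{x_0}^x\frac{k_2(x_0)}{k_2}
+\int_{x_0}^x\frac1{k_2(x')}\int_{x_0}^{x'}\CC_2V^\flat\,dx''\,dx' .
\]
The coefficient of $V_1$ is $z+O(z^2)$. The norm $|\cdot|_t$ of the last
term is at most $C|z|^{3/2}e^{C_1\sigma|z|}\|\CC_2V^\flat\|_*$, and
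$\|\CC_2V^\flat\|_*\le C\sigma^2\|V\|_*+\|F_2\|$ by \eqref{ode}. Take
$C_1\kappa\le|\re\alpha|/2$, multiply by $\Phi$ and integrate over $O$. This
gives
\[
\Big|\int_OV^\flat\Phi\,dx\Big|_t\ge
\frac1{|\alpha|s}\Big|V_0-\frac{V_1}{\alpha s}\Big|_t
-Cs^{-2}D-Cs^{-5/2}\big(\sigma^2\|V\|_*+\|F_2\|\big).
\]
Now $V_0$ and $V_1$ are real and $\alpha$ is not, so
$|V_0-V_1/(\alpha s)|_t\ge cD$. Hence
\[
s^{-1/2}D\le Cs^{1/2}\Big|\int_OV^\flat\Phi\,dx\Big|_t
+C\kappa^2\|V\|_*+C\|F_2\| .
\]
Together with \eqref{cauchy}, this proves \eqref{moment} for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:int}]
Since $|\e_j|\le M$, taking $\Gamma$ large makes $s$ as large as we need.
Put
\[
\EE=\|U\|_\omega+\|F_1\|+\|F_2\|,\qquad N=\|V\|_* .
\]
Let $\chi(x)$ be a cut-off equal to $1$ on the side of $\omega$ that
contains $O$ and to $0$ on the other side, with $\chi'$ supported in the
middle half of $\omega$. As $q_3=0$ on $\omega$, Lemma~\ref{l:cac} shows
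that $\widetilde U=\chi U$ satisfies
\begin{equation}\label{Ut}
(L_1+q_1)\widetilde U=-q_3V+G,\qquad\|G\|\le C\lambda\EE .
\end{equation}

\emph{Step 1: choice of weights.} Let $\varphi_K$ be the weight for $k_1$
that suits the support of $\widetilde U$. It is the left weight if $O$ lies
to the left of $\omega$, and the right weight otherwise. Its derivative has
the sign of $\re\alpha$. Where $|z|\ge1/(\nu s)$ we have $|\eta|\ge\pi/4$.
We can therefore fix $K$, independently of $\nu$, so that at such points
of $J$
\[
|\varphi_K'|\le\tfrac12s|\re\alpha|\ \text{ in }O,\qquad
|\varphi_K'|\ge2s|\re\alpha|\ \text{ outside }O .
\]
Then fix $\nu$ so that Proposition~\ref{p:carl} holds for both $K$ and
$K+1$. Write $\varphi=\varphi_K$ and $\widehat\varphi=\varphi_{K+1}$. We get
\begin{equation}\label{w1}
|e^{\alpha sz}|\,e^{-\varphi}\le Ce^{-cs|z|}\quad\text{on }J .
\end{equation}
The derivative of $\widehat\varphi-\varphi$ has the sign of $z$, and its
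modulus is at least $cs$ for $1/(\nu s)\le|z|\le d$. Hence
$\widehat\varphi-\varphi\ge cs|z|-C$, and
\begin{equation}\label{w2}
e^\varphi\le Cs^{-2}\,\Theta e^{\widehat\varphi}.
\end{equation}
On $O$ we have $\varphi\le\widehat\varphi\le-cs|z|$. For small $\kappa$,
therefore,
\begin{equation}\label{w3}
\|e^\varphi w\|_O\le\|e^{\widehat\varphi}w\|_O\le\|w\|_*
\quad\text{for all }w .
\end{equation}
Apply \eqref{carl} to \eqref{Ut} with the weight $\widehat\varphi$. By
\eqref{w2} and \eqref{w3},
\begin{equation}\label{Usmall}
\|e^\varphi\widetilde U\|\le Cs^{-2}N+e^{Cs}\EE .
\end{equation}

\emph{Step 2: selecting the frequency $s^2=2^j$.} Take $\kappa$ so small
that $2\rho<s^2/2$. Every frequency $\xi\in\{0\}\cup\{\pm2^n\}$ other than
$s^2$ satisfies $|\xi-s^2|\ge s^2/2$. For these,
$\Pi(e^{i(\xi-s^2)t}V^\flat)=0$. Expand the cosines in \eqref{hq}, and
commute $q_0$ with $\Pi$ using \eqref{Pi}. We find
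\[
\Pi(e^{-is^2t}q_3V)
=\one_O\Big(\frac{\e_j}2e^{i\theta_j}V^\flat+\mathcal R\Big),\qquad
|\mathcal R|_t\le C|V^\sharp|_t+C\rho^{-1}|V|_t .
\]
Put $U_1=e^{-is^2t}\widetilde U$ and $W=\Pi U_1$. By \eqref{Ut},
\begin{equation}\label{W}
(L_1+is^2)W=-\frac{\e_j}2e^{i\theta_j}\one_OV^\flat+H,
\end{equation}
where
\[
H=-\Pi(q_1U_1)+\lambda[h,\Pi]U_1-\one_O\mathcal R+\Pi(e^{-is^2t}G).
\]
From \eqref{Pi}, \eqref{high}, \eqref{w3} and \eqref{Usmall},
\begin{equation}\label{H}
\|e^\varphi H\|\le C\sigma^{-2}N+e^{Cs}\EE .
\end{equation}
Now \eqref{carl}, applied to $e^{is^2t}W$ with $q=0$, gives
\begin{equation}\label{Wb}
\|\Theta e^\varphi W\|\le C\big(|\e_j|+\sigma^{-2}\big)N+e^{Cs}\EE .
\end{equation}

\emph{Step 3: testing at the edge.} Multiply \eqref{W} by $\Phi$ and
integrate in $x$:
\[
\frac{\e_j}2e^{i\theta_j}\int_OV^\flat\Phi
=\int_JH\Phi-\int_J(W_t+\lambda hW)\Phi
+\int_JW\big((k_1\Phi')'-is^2\Phi\big).
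\]
By \eqref{Pi}, $|W_t+\lambda hW|_t\le C\sigma^2|W|_t$. Since
$k_1\in C^1(J)$ and $k_1(x_0)\alpha^2=i$,
\[
|(k_1\Phi')'-is^2\Phi|\le Cs(1+s|z|)\,|e^{\alpha sz}| .
\]
By \eqref{w1}, the norm of $(1+s|z|)^2e^{\alpha sz-\varphi}$ in $L^2(J)$ is
at most $Cs^{-1/2}$. Using the Cauchy--Schwarz inequality in $x$, and
$s\le\sigma^2$, we get
\[
|\e_j|\,s^{1/2}\Big|\int_OV^\flat\Phi\,dx\Big|_t
\le C\|e^\varphi H\|+C\kappa^2\|\Theta e^\varphi W\| .
\]
Insert \eqref{H} and \eqref{Wb}, divide by $|\e_j|\ge\Gamma s^{-2}$, and use
\eqref{moment}. The result is
\[
\kappa^{3/2}N\le C\Big(\kappa^2+\frac1{\kappa^2\Gamma}\Big)N+e^{Cs}\EE .
\]
Fix $\kappa$ small and then $\Gamma$ large. This yields $N\le e^{Cs}\EE$,
and so $\|V\|\le e^{Cs}\EE$.

Finally, \eqref{Usmall} gives $\|\chi U\|\le e^{Cs}\EE$. The function
$(1-\chi)U$ satisfies $\|(L_1+q_1)((1-\chi)U)\|\le C\lambda\EE$. So
\eqref{carl}, with the opposite weight, gives the same bound for it.
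\end{proof}

\section{Observability inequality and controllability results}\label{s:obs}
Along a cohort, and after reversing time, the adjoint of \eqref{sys} is
\begin{equation}\label{adj}
u_t-\CC_1u+q_1u+q_3v=0,\qquad v_t-\CC_2v+q_2v=0
\qquad\text{in }(0,\tau)\times(0,1).
\end{equation}
Write $E(t)=\|(u,v)(t)\|_{L^2(0,1)^2}$.

\begin{proposition}\label{p:obs}
Let $0<\tau\le1$ and assume \eqref{hk} and \eqref{hq}.
\begin{enumerate}
\item[(i)] If $2^j|\e_j|\to\infty$, every solution of \eqref{adj} with data
in $L^2(0,1)^2$ satisfies
\begin{equation}\label{obs}
E(\tau)^2\le C\int_0^\tau\!\!\int_\omega u^2\,dx\,dt .
\end{equation}
Here $C$ depends only on $k_1,k_2,O,\omega,M,\tau$ and the sequence
$(\e_j)$. In particular, it does not depend on the phases.
\item[(ii)] If $2^j|\e_j|$ is unbounded and $u=0$ on $(0,\tau)\times\omega$,
then $u=v=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
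Put $B=\|u\|_{L^2((0,\tau)\times\omega)}$. The energy estimate gives
$E(t')\le CE(t)$ for $t\le t'$. Let $j$ be large with $2^j|\e_j|\ge\Gamma$,
and put
\[
s=s_j=2^{j/2},\qquad\lambda=s^{3/2},\qquad l=l_j=s^{-1/8}.
\]
Consider an interval $[t_*-l,t_*+l]\subset[0,\tau]$ and move the origin of
time to $t_*$. This preserves \eqref{hq}, and the coefficients extend to
$t\in\R$ with the same bounds. Choose $\phi\in C_c^\infty(-l,l)$ with
$0\le\phi\le1$, $\phi=1$ on $[-l/2,l/2]$ and $|\phi'|\le C/l$. By parabolic
regularity,
\[
(U,V)=\phi(t)\,e^{-\lambda t^2/2}(u,v)
\]
belongs to $X_1\times X_2$. It solves \eqref{int} with
$(F_1,F_2)=\phi'e^{-\lambda t^2/2}(u,v)$. In the original time variable,
\[
\|F_1\|+\|F_2\|\le Cl^{-1}e^{-\lambda l^2/8}E(t_*-l),\qquad
\|U\|+\|V\|\ge c\lambda^{-1/4}E(t_*+l).
\]
Since $\lambda l^2=s^{5/4}$, Theorem~\ref{t:int} gives a constant $C_0\ge1$
such that
\begin{equation}\label{block}
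E(t_*+l)\le e^{C_0s}\Big(B+e^{-s^{5/4}/8}E(t_*-l)\Big).
\end{equation}

For (ii), fix $t\in(0,\tau]$, take $t_*=t-l_j$, and let $j\to\infty$ through
indices with $2^j|\e_j|\ge\Gamma$. As $B=0$, we get $E(t)=0$.

For (i), we use a telescoping sum as in \cite{Mi}. Put
$t_j=2\sum_{n\ge j}l_n$. Choose $j_0$ so that, for all $j\ge j_0$,
\eqref{block} holds, $t_j\le\tau$, and $s_j^{5/4}/8\ge2C_0s_{j+1}$. On the
interval $[t_{j+1},t_j]$, \eqref{block} gives
\[
e^{-2C_0s_j}E(t_j)\le e^{-C_0s_j}B+e^{-2C_0s_{j+1}}E(t_{j+1}).
\]
Sum over $j\ge j_0$. Since $E$ is bounded, we obtain $E(t_{j_0})\le CB$, and
\eqref{obs} follows.
\end{proof}

We can now prove the first main result. It allows an arbitrary Lipschitz
background interaction in $O$, and it needs no sign condition on $\mu_3$.

\begin{theorem}\label{t:pos}
Let $k_1,k_2$ satisfy \eqref{hk}, and let $O,\omega$ be nonempty open
intervals with disjoint closures contained in $(0,1)$. Let
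\[
\mu_3(t,a,x)=\one_O(x)\Big(\mu_0(t,a,x)+\sum_{j\ge1}\e_j\cos(2^ja)\Big),
\qquad\sum_j|\e_j|<\infty,
\]
where $\mu_0$ is bounded, and Lipschitz in $(t,a)$ uniformly in $x$. Let
$T>0$, $\delta\in(0,A)$ and $\mu_1,\mu_2,\beta_1,\beta_2\in L^\infty(Q)$ be
arbitrary.
\begin{enumerate}
\item[(i)] If $2^j|\e_j|\to\infty$, then \eqref{sys} is null controllable,
with $\|\vartheta\|_{L^2(Q)}\le C\|(y_0,p_0)\|_{L^2(Q_A)^2}$. The constant
depends on $\mu_1,\mu_2,\beta_1,\beta_2$ only through their $L^\infty$
norms.
\item[(ii)] If $2^j|\e_j|$ is unbounded, then \eqref{sys} is approximately
controllable.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau=\min(T,\delta,1)$ and take $\vartheta=0$ before time $T-\tau$. A
cohort of final age $a\in(\delta,A)$ is already born at time $T-\tau$, so
the birth laws play no further part in its evolution. For a.e.\ such $a$,
the coefficients
\[
q_i(t,x)=\mu_i(T-t,a-t,x),\qquad0<t<\tau,\quad i=0,1,2,3,
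\]
satisfy \eqref{hq} with $\theta_n=-2^na$ and with $M$ independent of $a$.

Let $\mathcal H=L^2((\delta,A)\times(0,1))^2$. For $\Psi\in\mathcal H$, let
$(u^a,v^a)$ solve \eqref{adj} with datum $\Psi(a,\cdot)$. Integration along
the cohorts gives
\begin{equation}\label{dual}
\begin{split}
\langle(y,p)(T),\Psi\rangle_{\mathcal H}
={}&\int_\delta^A\big\langle(y,p)(T-\tau,a-\tau),(u^a,v^a)(\tau)\big\rangle\,da\\
&+\int_\delta^A\!\!\int_0^\tau\!\!\int_\omega
\vartheta(T-t,a-t,x)\,u^a(t,x)\,dx\,dt\,da .
\end{split}
\end{equation}
In case (i), integrate \eqref{obs} in $a$. The first term on the right of
\eqref{dual} is then at most $C\|(y_0,p_0)\|$ times the norm of $u^a(t,x)$
in $L^2((\delta,A)\times(0,\tau)\times\omega)$. By the Riesz representation
theorem, there is a $\vartheta$ of norm at most $C\|(y_0,p_0)\|$ for which
the right side vanishes for every $\Psi$. This is \eqref{goal}.

In case (ii), suppose that the last term of \eqref{dual} vanishes for all
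$\vartheta$. Then $\Psi=0$ by Proposition~\ref{p:obs}(ii). Hence the
reachable states are dense in $\mathcal H$.
\end{proof}

The second main result shows that this roughness cannot be dispensed with.
For constant $m$, the obstruction is of the kind studied in \cite{BO}. The
point here is that it persists throughout the Zygmund class.

\begin{theorem}\label{t:neg}
Let $k_1,k_2$ satisfy \eqref{hk} and let $O\Subset(0,1)$ be a nonempty open
interval. Let $\mu_3=m(a)\one_O(x)$, where $m$ is in the Zygmund class and
positive on $[0,A]$. Then there exist bounded nonnegative vital rates
independent of $t$, with $\beta_1=\beta_2=0$ near $a=0$, nonnegative data
$y_0,p_0\in L^2(Q_A)$, and $c_0>0$ with the following property. For every
$T>0$ and every control in $L^2(Q)$ that vanishes for $x\in O$,
\[
\|(y,p)(T,a,\cdot)\|_{L^2(0,1)^2}\ge c_0\qquad\text{for a.e. }a\in(0,A).
\]
In particular, if $\omega\cap O=\emptyset$, then \eqref{sys} is neither null
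nor approximately controllable, for any $T$ and $\delta$.
\end{theorem}

\begin{proof}
For $f\in H^1_{k_2}$ we have
$|f(x)|^2\le\int_x^1k_2^{-1}\int_0^1k_2|f_x|^2$. Since $x/k_2$ is
integrable, $H^1_{k_2}$ embeds compactly in $L^2(0,1)$. Let $\psi$ be the
normalized first eigenfunction, so that $\CC_2\psi=-\lambda_1\psi$ and
$\psi>0$ in $(0,1)$.

\emph{Step 1: a profile supported in $\overline O$.} We construct $w(a,x)$,
zero for $x\notin O$, with $w_a$ and $w_{xx}$ bounded, such that on
$[0,A]\times O$
\begin{equation}\label{w}
c\operatorname{dist}(x,\partial O)^2\le w\le
C\operatorname{dist}(x,\partial O)^2,\qquad
|w_a+\CC_1w-m\psi|\le Cw .
\end{equation}
In this proof the constants may depend on $m$ and $A$.

Let $x_*$ be an endpoint of $O$, and put $r=|x-x_*|$ for $x\in O$ near
$x_*$. Let $\psi_1,\psi_2$ solve
\[
(k_1\psi_1')'=\psi,\qquad(k_1\psi_2')'=\psi_1,
\]
with zero Cauchy data at $x_*$. Then $cr^2\le\psi_1\le Cr^2$,
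$\psi_1'=O(r)$, $\psi_2=O(r^4)$ and $\psi_2'=O(r^3)$. Let $\widetilde m(a,r)$
be the average of $m$ at scale $r^2$ defined in Lemma~\ref{l:zyg}, and set
\[
w_*=\psi_1\widetilde m-\psi_2\widetilde m_a .
\]
In $(\partial_a+\CC_1)w_*$ the two terms $\pm\psi_1\widetilde m_a$ cancel,
which leaves
\begin{align*}
(\partial_a+\CC_1)w_*-m\psi={}&\psi(\widetilde m-m)-\psi_2\widetilde m_{aa}
+2k_1\psi_1'\widetilde m_x+\psi_1(k_1\widetilde m_x)_x\\
&-2k_1\psi_2'\widetilde m_{ax}-\psi_2(k_1\widetilde m_{ax})_x .
\end{align*}
By Lemma~\ref{l:zyg}, each of these six terms is $O(r^2)$. The same lemma
shows that $w_*=\psi_1m+o(r^2)$ and $\partial_xw_*=O(r)$, and that
$\partial_aw_*$ and $\partial_x^2w_*$ are bounded. Thus \eqref{w} holds near
$x_*$. Join the two functions $w_*$, one for each endpoint, to the constant
$1$ by a partition of unity in $x$. Away from the endpoints $w$ is bounded
below, so \eqref{w} holds on all of $O$.

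\emph{Step 2: the rates.} For a constant $\Lambda\ge\lambda_1$ put
\[
u=e^{\Lambda a}w,\qquad v=e^{\Lambda a}\psi,\qquad
\mu_1=\Lambda+\one_O\,\frac{w_a+\CC_1w-m\psi}{w},\qquad
\mu_2=\Lambda-\lambda_1 .
\]
By \eqref{w}, $\mu_1$ is bounded, and it is nonnegative for large $\Lambda$.
Moreover
\begin{equation}\label{stat}
u_a+\CC_1u-\mu_1u-\mu_3v=0,\qquad v_a+\CC_2v-\mu_2v=0 .
\end{equation}
Take $\beta\in C_c^\infty(0,A)$ with $\beta\ge0$ and $\int\beta=1$. Put
$\beta_2=\beta(a)e^{\Lambda a}$. Put $\beta_1=\beta(a)u(a,x)/u(0,x)$ for
$x\in O$, and $\beta_1=\beta(a)$ elsewhere. These are bounded by \eqref{w}.

\emph{Step 3: a quantity that the control cannot change.} Let
\[
P(t,a)=\int_0^1(yu+pv)\,dx .
\]
The function $u$ vanishes wherever the control acts. So \eqref{stat} and the
birth laws give
\[
P_t+P_a=0,\qquad P(t,0)=\int_0^A\beta(a)P(t,a)\,da .
\]
Choose $y_0=0$ and $p_0=e^{-\Lambda a}\psi$. Then $P(0,\cdot)=1$, and
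uniqueness for this renewal equation gives $P\equiv1$. The Cauchy--Schwarz
inequality completes the proof.
\end{proof}

For Weierstrass series the two theorems meet.

\begin{corollary}
Let $k_1,k_2,O,\omega,T,\delta$ be as in Theorem~\ref{t:pos}, and let
\[
\mu_3=m(a)\one_O(x),\qquad m=2+\sum_{j\ge1}\e_j\cos(2^ja),\qquad
\sum_j|\e_j|\le1 .
\]
The following are equivalent:
\begin{enumerate}
\item[(a)] \eqref{sys} is approximately controllable for all vital rates;
\item[(b)] $m$ is not in the Zygmund class;
\item[(c)] the sequence $2^j|\e_j|$ is unbounded.
\end{enumerate}
If $2^j|\e_j|$ has a limit in $[0,\infty]$, they are also equivalent to null
controllability for all vital rates.
\end{corollary}

\begin{proof}
Theorem~\ref{t:neg} gives (a)$\Rightarrow$(b). The bound
\begin{equation}\label{second}
|m(a+r)-2m(a)+m(a-r)|\le\sum_j|\e_j|\min(4,4^jr^2)
\end{equation}
shows that $m$ satisfies \eqref{zyg} when $2^j|\e_j|$ is bounded. So
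(b)$\Rightarrow$(c). Theorem~\ref{t:pos}(ii) gives (c)$\Rightarrow$(a). The
last assertion follows in the same way from Theorem~\ref{t:pos}(i).
\end{proof}

\begin{remark}\rm
In Theorem~\ref{t:neg}, the bound $Cr$ of \eqref{zyg} cannot be replaced by
$Cr\,\Omega(r)$ for any function $\Omega\ge1$ that tends to infinity as
$r\to0$. Indeed, choose $a_j\uparrow\infty$ with $a_1=1$,
$a_{j+1}\le\frac32a_j$ and $a_j\le\inf_{r\le2^{-j}}\Omega(r)$. Put
$\e_j=2^{-j-1}a_j$. Then $\sum\e_j\le1$, the right side of \eqref{second} is
at most $Cr\,\Omega(r)$, and Theorem~\ref{t:pos}(i) applies.

We do not decide null controllability in general when $2^j|\e_j|$ is
unbounded but does not tend to infinity.
\end{remark}

\section{Appendix}
We collect the three auxiliary facts used above. The first is a Caccioppoli
inequality with explicit dependence on the length of the interval.

\begin{lemma}\label{l:cac}
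Let $I\subset[d,1-d]$ be an interval of length $\ell$. Let $\chi(x)$ be
smooth, with $\chi'$ supported in the middle half of $I$ and
$|\chi^{(n)}|\le C\ell^{-n}$ for $n=1,2$. For real $w\in X$, $\lambda\ge1$
and $|q|\le M$,
\[
\|[\CC,\chi]w\|\le C(\ell^{-2}+\lambda)\|w\|_I+C\|(L+q)w\|_I .
\]
\end{lemma}

\begin{proof}
Put $F=(L+q)w$. Take $\chi_1\in C_c^\infty(I)$, equal to $1$ on the middle
half of $I$, with $0\le\chi_1\le1$ and $|\chi_1'|\le C/\ell$. Multiply the
equation by $\chi_1^2w$ and integrate. The term with $w_t$ vanishes, and
Young's inequality gives
\[
\|\chi_1w_x\|^2\le C(\ell^{-2}+\lambda)\|w\|_I^2+C\ell^2\|F\|_I^2 .
\]
Since $[\CC,\chi]w=2k\chi'w_x+(k\chi')'w$, the claim follows.
\end{proof}

The second says that high frequencies in time can be inverted in
exponentially weighted norms.

\begin{lemma}\label{l:ell}
Let $\varsigma>0$ and $\rho\ge16\|k\|_\infty\varsigma^2$. If the Fourier
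transform in time of $w\in X$ is supported in $\{|\xi|\ge\rho/2\}$, then
\[
\rho\,\|e^{-\varsigma|z|}w\|\le8\,\|e^{-\varsigma|z|}(w_t-\CC w)\| .
\]
\end{lemma}

\begin{proof}
Put $F=w_t-\CC w$ and fix $\xi$. Let $n_0,n_1,n_2$ be the $L^2(0,1)$ norms of
$e^{-\varsigma|z|}\widehat w$, $e^{-\varsigma|z|}\sqrt k\,\widehat w_x$ and
$e^{-\varsigma|z|}\widehat F$. Take the scalar product of
$(i\xi-\CC)\widehat w=\widehat F$ with $e^{-2\varsigma|z|}\widehat w$. This
gives
\[
\tfrac12\big(|\xi|n_0^2+n_1^2\big)\le|i\xi n_0^2+n_1^2|
\le n_0n_2+2\varsigma\|k\|_\infty^{1/2}n_0n_1
\le n_0n_2+\tfrac12n_1^2+2\varsigma^2\|k\|_\infty n_0^2 .
\]
For $|\xi|\ge\rho/2$ we get $|\xi|n_0\le4n_2$. Plancherel's theorem
concludes the proof.
\end{proof}

The third concerns averages of a Zygmund function.

\begin{lemma}\label{l:zyg}
Let $m$ be in the Zygmund class, and let $\varrho\in C_c^\infty(-1,1)$ be
even with integral $1$. Put
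$\widetilde m(a,r)=\int m(a-r^2\xi)\varrho(\xi)\,d\xi$. As $r\downarrow0$,
uniformly in $a\in[0,A]$,
\begin{gather*}
\widetilde m-m=O(r^2),\qquad\widetilde m_a=o(r^{-2}),\qquad
\widetilde m_{aa}=O(r^{-2}),\\
\partial_r^n\widetilde m=O(r^{2-n}),\qquad
\partial_r^n\widetilde m_a=O(r^{-n})\qquad(n=1,2).
\end{gather*}
\end{lemma}

\begin{proof}
On an interval of length $\ell$, let $f$ be $m$ minus its affine interpolant
at the endpoints. Let $|f|$ attain its maximum at $a_0$. Apply \eqref{zyg}
at $a_0$, with step equal to the distance from $a_0$ to the nearer endpoint.
This gives $2\max|f|\le\max|f|+C\ell$. So $m$ is within $C\ell$ of an affine
function on that interval.

Write $\mathcal T[\phi]=\int m(a-r^2\xi)\phi(\xi)\,d\xi$ for
$\phi\in C_c^\infty(-1,1)$. By the above, $\mathcal T[\varrho]-m=O(r^2)$,
and $\mathcal T[\phi]=O(r^2)$ whenever $\int\phi=\int\xi\phi=0$. Moreover
\[
r^2\partial_a\mathcal T[\phi]=\mathcal T[\phi'],\qquad
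r\partial_r\mathcal T[\phi]=\mathcal T[-2(\xi\phi)'] .
\]
The kernels $\varrho_1=-2(\xi\varrho)'$ and $\varrho_2=-2(\xi\varrho_1)'$
are even and have integral zero. Hence both moments vanish for each of
$\varrho_1,\varrho_2,\varrho_1',\varrho_2'$ and $\varrho''$. This gives the
bounds on $\partial_r^n\widetilde m$, $\partial_r^n\widetilde m_a$ and
$\widetilde m_{aa}$. Finally, $r^2\widetilde m_a=\mathcal T[\varrho']$ tends
to $0$, because $m$ is uniformly continuous on compact sets and
$\int\varrho'=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AEM} B. Ainseba, Y. Echarroudi and L. Maniar, Null controllability
of a cascade model in population dynamics, arXiv preprint, January 2017.
\bibitem{AAHM} E. M. Ait Ben Hassi, F. Ammar Khodja, A. Hajjaj and
L. Maniar, Null controllability of degenerate parabolic cascade systems,
Port. Math. 68 (2011), 345--367.
\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa and G. Fragnelli, Carleman
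estimates for degenerate parabolic operators with applications to null
controllability, J. Evol. Equ. 6 (2006), 161--204.
\bibitem{AL} F. Alabau-Boussouira and M. L\'eautaud, Indirect
controllability of locally coupled wave-type systems and applications,
J. Math. Pures Appl. 99 (2013), 544--576.
\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and
L. de Teresa, New phenomena for the null controllability of parabolic
systems: minimal time and geometrical dependence, J. Math. Anal. Appl. 444
(2016), 1071--1113.
\bibitem{BPS} E. Bl{\aa}sten, L. P\"aiv\"arinta and J. Sylvester, Corners
always scatter, Comm. Math. Phys. 331 (2014), 725--753.
\bibitem{BF} I. Boutaayamou and G. Fragnelli, Controllability for a
degenerate cascade system, arXiv:1907.11160.
\bibitem{BO} F. Boyer and G. Olive, Approximate controllability conditions
for some linear 1D parabolic systems with space-dependent coefficients,
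Math. Control Relat. Fields 4 (2014), 263--287.
\bibitem{GT} M. Gonz\'alez-Burgos and L. de Teresa, Controllability results
for cascade systems of $m$ coupled parabolic PDEs by one control force,
Port. Math. 67 (2010), 91--113.
\bibitem{KdT} O. Kavian and L. de Teresa, Unique continuation principle for
systems of parabolic equations, ESAIM Control Optim. Calc. Var. 16 (2010),
247--274.
\bibitem{KT} H. Koch and D. Tataru, Carleman estimates and unique
continuation for second-order elliptic equations with nonsmooth
coefficients, Comm. Pure Appl. Math. 54 (2001), 339--360.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de
la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.
\bibitem{LPT} H. Lhachemi, C. Prieur and E. Tr\'elat, Null-controllable data
for cascade heat equations: almost sharp spectral spaces and modal critical
times, arXiv:2610.14134.
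\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the
observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14
(2010), 1465--1485.
\bibitem{RdT} L. Rosier and L. de Teresa, Exact controllability of a cascade
system of conservative equations, C. R. Math. Acad. Sci. Paris 349 (2011),
291--296.
\bibitem{We} G. F. Webb, Population models structured by age, size, and
spatial position, Lecture Notes in Math. 1936, Springer, Berlin, 2008,
1--49.
\bibitem{Z} A. Zygmund, Smooth functions, Duke Math. J. 12 (1945), 47--76.
\end{thebibliography}
\end{document}
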